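\documentclass[10pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{\textsf{On maximal $c$-path bounded extensions\\ and a Rockafellar theorem for the polar cost}}
\author{Claude}
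\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every cyclically monotone set lies in a maximal one. By Rockafellar's theorem, a maximal one is the graph of a subdifferential and determines its potential up to a constant. For costs $c$ that take the value $+\infty$, cyclic monotonicity gives way to $c$-path boundedness. Bartz, Bauschke and Gao recently introduced $c$-path bounded extensions and constructed strongly connected ones for certain costs on $\RR\times\RR$. We ask whether \emph{maximal} $c$-path bounded extensions exist. Zorn's lemma does not apply, and the answer is negative for a continuous cost on $\RR\times\RR$. We prove that it is positive for a class of costs that includes the polar cost in every dimension, the Coulomb cost in dimension at least two, and continuous monotone costs with convex domain. For these costs, every weakly connected $c$-path bounded set also has a strongly connected extension. For the polar cost and its relatives, the maximal sets are exactly the $c$-subdifferentials that determine their potential up to one constant per strongly connected component. On a Hilbert space, the polar cost always admits maximal extensions if and only if the space is separable.
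\end{abstract}

\section{Introduction}

In optimal transport, the optimality of a plan is usually certified by a potential whose $c$-subdifferential carries the plan. For a real-valued cost, a set has a potential exactly when it is $c$-cyclically monotone. This is false for non-traditional costs, which may take the value $+\infty$, and so Artstein-Avidan, Sadovsky and Wyczesany \cite{ASW} introduced the stronger condition of $c$-path boundedness. Their motivating example was the \emph{polar cost} $-\ln(\scal xy-1)_+$, which underlies the polarity transform of convex functions \cite{AR,ASW2}. Bartz, Bauschke and Gao \cite{BBG} then proposed finding potentials by enlarging a $c$-path bounded set until it is strongly connected. We study how far such a set can be enlarged.

In what follows, $X$ and $Y$ are nonempty sets and
\[
\boxed{\;c\colon X\times Y\to\left]-\infty,+\infty\right]\quad\text{has nonempty domain}\quad D:=\{c<+\infty\}.\;}
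\]
We write $p=(x_p,y_p)$ for points of $D$, and $X_y:=\{x\in X\mid (x,y)\in D\}$.

\begin{definition}[$c$-potentials]
A \emph{$c$-class function} $\psi\colon X\to[-\infty,+\infty]$ is an infimum of functions $c(\cdot,y)+\beta$ with $y\in Y$ and $\beta\in\RR$. The set $\gra\partial_c\psi$ consists of all $(x,y)\in D$ such that $\psi(x)\in\RR$ and $c(x,y)-c(z,y)\le\psi(x)-\psi(z)$ for every $z\in X$. If $G\subseteq\gra\partial_c\psi$, then $\psi$ is a \emph{$c$-potential} of $G$, and $G$ is \emph{$c$-potentiable}.
\end{definition}

\begin{definition}[paths and connectedness]
For $p,q\in D$, there is an \emph{edge} $p\to q$ if $(x_q,y_p)\in D$. A \emph{path} in $G\subseteq D$ is a finite sequence $p_0\to\cdots\to p_N$ of points of $G$. We then say that $p_N$ is \emph{reachable} from $p_0$. The classes of mutually reachable points are the \emph{strongly connected components} of $G$. The set $G$ is
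\begin{enumerate}[(i),nosep]
\item \emph{strongly connected} if any two of its points are mutually reachable;
\item \emph{weakly connected} if it is connected when the directions of the edges are ignored;
\item \emph{reversible} if, for every edge $p\to q$ in $G$, there is a path in $G$ from $q$ to $p$.
\end{enumerate}
Thus $G$ is reversible when no edge joins two different strongly connected components. In the language of \cite{BBG}, it has no unilaterally connected pair.
\end{definition}

\begin{definition}[$c$-path boundedness and extensions \cite{ASW,BBG}]
The \emph{maximal inner variation} of $G\subseteq D$ is
\[
F_G(p,q):=\sup\sum_{i=0}^{N-1}\big(c(x_{p_i},y_{p_i})-c(x_{p_{i+1}},y_{p_i})\big),
\]
where the supremum runs over all paths $p=p_0\to\cdots\to p_N=q$ in $G$. The set $G$ is \emph{$c$-path bounded} if $F_G<+\infty$ on $G\times G$, and \emph{$c$-cyclically monotone} if $F_G(p,p)\le0$ for all $p\in G$. A \emph{$c$-path bounded extension} of $G$ is a $c$-path bounded subset of $D$ that contains $G$. We call a $c$-path bounded set \emph{maximal} if it has no proper $c$-path bounded extension.
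\end{definition}

\begin{fact}\label{f:basic}
For every $G\subseteq D$,
\[
\text{$G$ is $c$-potentiable}\;\Rightarrow\;\text{$G$ is $c$-path bounded}\;\Rightarrow\;\text{$G$ is $c$-cyclically monotone}.
\]
The three properties are equivalent if $G$ is strongly connected.
\end{fact}
\begin{proof}
See \cite[Facts~1.8, 1.9 and 1.16]{BBG}, which rest on \cite{ASW}. See also \cite[Proposition~3.2]{BGMS}.
\end{proof}

Neither implication can be reversed in general \cite[Examples~1.11 and 2.11]{BBG}. The first can be reversed when $X$ and $Y$ are separable metric spaces, $D$ is open and $c|_D$ is continuous \cite[Theorem~4.11]{BBG}. To our knowledge, the only extension theorem so far is the following one.

\begin{fact}[Bartz--Bauschke--Gao]\label{f:BBG}
Let $c$ be a $\ominus$-monotone cost on $\RR\times\RR$ (see Section~\ref{s:mono}) whose domain is an open convex proper subset of $\RR^2$. Suppose that $c$ is locally bounded above on $D$ and tends to $+\infty$ at the boundary of $D$. Then every nonempty weakly connected $c$-path bounded set has a strongly connected $c$-path bounded extension.
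\end{fact}
\begin{proof}
See \cite[Theorem~5.21]{BBG}, where the gaps of a monotone chain are filled with line segments.
\end{proof}

\begin{remark}[the question]
For the cost $-\scal xy$ on a Hilbert space, Zorn's lemma places every cyclically monotone set in a maximal one. The maximal ones are the subdifferentials of proper lower semicontinuous convex functions, and each determines its function up to a constant \cite{R66,R70}.

For $c$-path boundedness, even the first step breaks down. For the polar cost on $\RR$, the sets
\[
\{(x,3-2x)\mid \tfrac34\le x\le t\}\cup\{(\tfrac32,\tfrac34)\},\qquad \tfrac34\le t<1,
\]
are $c$-path bounded, but their union is not \cite[Example~1.11 and Fact~1.18]{BBG}. Passing to the full $c$-subdifferential of a potential does not settle the matter either, because this set may be neither maximal nor reversible (Example~\ref{ex:oneway}). We therefore ask:
\begin{enumerate}
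\item[\textbf{Q.}] Does every $c$-path bounded set have a maximal $c$-path bounded extension, and what are the maximal sets?
\end{enumerate}
\end{remark}

We have not seen this question raised. Maximal monotonicity of abstract subdifferentials is discussed in \cite[Section~4]{DSU}, and De Pascale and Pegon \cite{DP} characterize maximal cyclically quasi-monotone operators in finite dimensions. The conditions in those works are tested on finite subsets, so the existence of maximal extensions is not at issue there.

Our answer has four parts.

\begin{enumerate}
\item[\textbf{R1:}] \emph{Suppose that $c$ satisfies conditions \textup{(H1)--(H3)} of Section~\ref{s:general}. Then every $c$-path bounded set has a maximal $c$-path bounded extension, and every maximal set is reversible. Every weakly connected $c$-path bounded set has a strongly connected $c$-path bounded extension.}
\end{enumerate}
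See Theorems~\ref{t:rev} and \ref{t:main}. The conditions involve no topology. They hold for the polar cost on a separable Hilbert space, for the Coulomb cost on $\RR^n$ with $n\ge2$, and for continuous monotone costs with convex domain. In particular, \textbf{R1} carries the method of Fact~\ref{f:BBG} to higher dimensions, a problem left open in \cite[Section~6]{BBG}.

\begin{enumerate}
\item[\textbf{R2:}] \emph{Let $c=-\ln b_+$, where $b$ is biaffine on a product of convex sets. Then a maximal $c$-path bounded set is the graph of a $c$-subdifferential, and it determines its $c$-potential up to exactly one additive constant per strongly connected component. Under \textup{(H3)}, this characterizes maximality.}
\end{enumerate}
See Theorem~\ref{t:unique}. For these costs, \textbf{R2} also answers the uniqueness question in \cite[Section~6]{BBG}.

\begin{enumerate}
\item[\textbf{R3:}] \emph{For the cost $-\ln\scal xy_+$ on a separable Hilbert space, the maximal weakly connected $c$-path bounded sets are exactly the strongly connected components of the sets $\gra\partial_c\psi$. For the polar cost, these components are maximal in the same sense if $e^{-\psi}$ is not linear and nonzero on any segment issuing from the origin.}
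\item[\textbf{R4:}] \emph{Maximal extensions can fail to exist for a continuous cost on $\RR\times\RR$ that is finite outside a discrete set, and for the polar cost on every nonseparable Hilbert space.}
\end{enumerate}
See Theorem~\ref{t:subdiff} for \textbf{R3}, and Example~\ref{ex:none} and Theorem~\ref{t:sep} for \textbf{R4}.

Section~\ref{s:aux} sets up notation and gives the first counterexample. Section~\ref{s:general} contains the general extension theorem. Section~\ref{s:log} treats the polar cost and its relatives, and Section~\ref{s:mono} treats monotone costs.

\section{Auxiliary results}\label{s:aux}

\subsection{Potentials and weights}

It is convenient to work multiplicatively. Set
\[
\boxed{\;k:=e^{-c},\qquad k_p:=\frac{k(\cdot,y_p)}{k(x_p,y_p)}\quad(p\in D).\;}
\]
Then $p\to q$ if and only if $k_p(x_q)>0$. The \emph{gain} of a path $p_0\to\cdots\to p_N$ is $\prod_{i<N}k_{p_i}(x_{p_{i+1}})$. Hence $V_G(p,q):=e^{F_G(p,q)}$ is the supremum of the gains of the paths in $G$ from $p$ to $q$, and it is $0$ if there are none.

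A \emph{basic function} is a function $\alpha k(\cdot,y)$ with $0<\alpha<+\infty$ and $y\in Y$. Let $\CC$ be the set of pointwise suprema of basic functions, the empty supremum being $0$. A function $\psi$ is $c$-class if and only if $\varphi:=e^{-\psi}\in\CC$, and then
\[
\gra\partial_c\psi=\Gamma(\varphi):=\{p\in D\mid 0<\varphi(x_p)<+\infty\ \text{ and }\ \varphi(x_p)k_p\le\varphi\}.
\]
From now on, a \emph{potential} of $G$ means a function $\varphi\in\CC$ with $G\subseteq\Gamma(\varphi)$. The term ``$c$-potential'' is kept for $\psi=-\ln\varphi$.

\begin{definition}[weight]
A \emph{weight} on $G\subseteq D$ is a function $a\colon G\to\left[0,+\infty\right[$ such that $a_pk_p(x_q)\le a_q$ for all $p,q\in G$. We set $\varphi_a:=\sup_{p\in G}a_pk_p\in\CC$, so that $\varphi_a(x_q)=a_q$ for $q\in G$.
\end{definition}

The positive weights are the functions $e^{-f}$, where $f$ is a $c$-antiderivative in the sense of \cite{BBG}. The next lemma restates known facts; compare \cite[Theorem~3.1]{ASW} and \cite[Lemma~3.2]{BBG}.

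\begin{lemma}\label{l:weights}
Let $G\subseteq D$.
\begin{enumerate}[(i),nosep]
\item If $a$ is a weight and a path in $G$ from $p$ to $q$ has gain $\gamma$, then $a_p\gamma\le a_q$.
\item If $G$ is $c$-path bounded and $p\in G$, then $V_G(p,\cdot)$ is a weight and $V_G(p,p)=1$.
\item If $a$ is a positive weight, then $\varphi_a$ is a potential of $G$. If $\varphi$ is a potential of $G$, then $a_p:=\varphi(x_p)$ defines a positive weight, and $\varphi_a\le\varphi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Apply the defining inequality along the path. (ii): Appending an edge gives $V_G(p,s)k_s(x_t)\le V_G(p,t)$. The loop $p\to p$ has gain $1$, and $V_G(p,p)\le1$ by Fact~\ref{f:basic}. (iii): This is immediate from the definition of $\Gamma$.
\end{proof}

\begin{lemma}[adding one point]\label{l:add}
Let $a$ be a weight on $G$, let $\ell=\alpha k(\cdot,y)$ be basic, and let $w\in X_y$. Suppose that $\ell(w)\ge\varphi_a(w)$ and that $\ell(x_q)\le a_q$ for all $q\in G$. Set $e:=(w,y)$. Then $a_e:=\ell(w)$ extends $a$ to a weight on $G\cup\{e\}$.
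\end{lemma}
\begin{proof}
Since $\ell(w)k_e=\ell$, the two hypotheses are the required inequalities. If $e\in G$ already, they force $\ell(w)$ to be the old value of $a_e$.
\end{proof}

\begin{lemma}\label{l:rev}
A reversible $c$-cyclically monotone set is $c$-potentiable, and hence $c$-path bounded.
\end{lemma}
\begin{proof}
By Fact~\ref{f:basic} and Lemma~\ref{l:weights}, each strongly connected component has a positive weight. No edge joins two components, so these weights combine to a positive weight on the whole set.
\end{proof}

\subsection{A $c$-potentiable set with no maximal extension}

Continuity of the cost is enough to produce potentials, but not maximal extensions.

\begin{example}\label{ex:none}
Define $k_0$ on $\ZZ^2$ by
\[
k_0(0,-i)=k_0(-i,0)=1,\qquad k_0(n,-i)=k_0(-i,n)=\tfrac{i}{i+1},\qquad k_0(n,n)=\tfrac1n\qquad(i,n\ge1),
\]
and by $k_0=0$ elsewhere. Extend $k_0$ to a smooth function $k_1\colon\RR^2\to[0,1]$, and set
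\[
k(x,y):=k_1(x,y)+(1+y^2)\sin^2\pi x+(1+x^2)\sin^2\pi y .
\]
The cost $c=-\ln k$ is continuous, and it is finite outside $\ZZ^2$. Let $G$ consist of the points $s_i:=(0,-i)$ and $t_i:=(-i,0)$ for $i\ge1$. Then $G$ is $c$-potentiable and has no maximal $c$-path bounded extension.
\end{example}
\begin{proof}
Put $r_n:=(n,n)$, and put $G_S:=G\cup\{r_n\mid n\in S\}$ for $S\subseteq\{1,2,\dots\}$. Apart from loops, the edges of $G_S$ are
\[
s_i\to s_j,\qquad t_i\to t_j,\qquad s_i\to r_n,\qquad r_n\to t_j,
\]
with gains $1$, $1$, $i/(i+1)$ and $nj/(j+1)$, respectively. Hence the constant $1$ is a weight on $G$, and $G_S$ is $c$-path bounded if and only if $S$ is finite.

Let $e=(x,y)$ belong to a $c$-path bounded extension of $G$. If $x\notin\ZZ$, the paths $s_1\to s_i\to e$ have the unbounded gains $k(x,-i)$. If $y\notin\ZZ$, the paths $e\to t_i\to t_1$ have the unbounded gains $k(-i,y)/k(x,y)$. Thus $e\in\ZZ^2$. If $e=(n,-i)$, the cycle $e\to s_{i+1}\to e$ has gain $(i+1)^2/(i(i+2))>1$, which is impossible. The cycle $e\to t_{i+1}\to e$ excludes $e=(-i,n)$ in the same way. So the $c$-path bounded extensions of $G$ are the sets $G_S$ with $S$ finite, and none of them is maximal.
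\end{proof}

\section{Maximal extensions in the general setting}\label{s:general}

We consider three conditions on the cost.

\begin{enumerate}
\item[(H1)] Let $p=(x,y)$ and $q=(u,v)$ in $D$ satisfy $p\to q$ and $q\not\to p$, and let $\delta>0$. Then there are $L>0$ and $w_0,\dots,w_N\in X_y$, with $w_0\in X_v$ and $w_N=x$, such that every basic $\ell$ with $\max\{\ell(x),\ell(u)\}\le1$ satisfies
\begin{equation}\label{e:H1}
(\forall i<N)\qquad \ell(w_i)\le L\quad\text{and}\quad\big[\,\ell(w_i)>\delta k(w_i,y)\;\Rightarrow\;\ell(w_{i+1})>0\,\big].
\end{equation}
\item[(H2)] Let $\varphi\in\CC$, let $m\le\varphi$ be basic, let $w\in X$ satisfy $m(w)>0$ and $\varphi(w)<+\infty$, and let $\theta>1$. Then there is a basic $\ell$ such that
\[
\ell(w)\ge\varphi(w),\qquad \ell\le\theta\varphi\ \text{ on }X,\qquad \ell\le\varphi\ \text{ on }\{m=0\}.
\]
\item[(H3)] $D$ is a countable union of rectangles $A\times B$.
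\end{enumerate}

Condition (H1) is a weak form of equicontinuity along a route from $u$ to $x$. Condition (H2) asks for an approximate subgradient whose error is confined to $\{m>0\}$. Condition (H3) holds whenever $X$ and $Y$ are separable metric spaces and $D$ is open.

The main step is to reverse a single edge $p\to q$. No edge leaves the set of points reachable from $q$, so the weights on that set can be raised slightly. We use the room gained to insert one new point, and then repeat.

\begin{proposition}[reversing an edge]\label{p:edge}
Assume \textup{(H1)} and \textup{(H2)}. Let $G$ be $c$-path bounded, and let $p\to q$ be an edge in $G$. Then $G$ has a $c$-path bounded extension $H$ such that $H\smallsetminus G$ is finite, and $p$ and all points of $H\smallsetminus G$ are reachable from $q$ in $H$.
\end{proposition}
\begin{proof}
Write $p=(x,y)$ and $q=(u,v)$. We may assume that $q\not\to p$. Let $a$ be a positive multiple of the weight $V_G(p,\cdot)$ such that $a_p,a_q\le\frac12$. Note that $a_p,a_q>0$. Apply (H1) with $\delta:=a_p/(2k(x,y))$ to obtain $L$ and $w_0,\dots,w_N$. Here $N\ge1$ because $x\notin X_v$. Set $\theta:=2^{1/N}$.

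\textbf{Step 1: Construction.} For $i=0,\dots,N$, we construct a set $G_i\supseteq G$ and a weight $a^i$ on $G_i$. Writing $B_i$ for the set of points reachable from $q$ in $G_i$, we require that
\begin{enumerate}[(a),nosep]
\item $G_i\smallsetminus G$ is a finite subset of $B_i$ whose first coordinates lie in $\{w_j\mid j<i\}$;
\item $a\le a^i\le\theta^ia$ on $G$;
\item $k_s(w_i)>0$ for some $s\in B_i$.
\end{enumerate}
By (b) and Lemma~\ref{l:weights}(i), $a^i$ is then positive on $B_i$. We start with $G_0:=G$ and $a^0:=a$, for which (c) holds with $s=q$.

Let $i<N$ and $\varphi:=\varphi_{a^i}$. By (b), $\theta\varphi(x)\le1$ and $\theta\varphi(u)\le1$. Thus \eqref{e:H1} applies to every basic $\ell\le\theta\varphi$. Since $\varphi\ge a_pk_p=2\delta k(\cdot,y)$, we obtain $0<\varphi(w_i)\le L$ and
\begin{equation}\label{e:reach}
\ell\text{ basic},\quad \ell\le\theta\varphi,\quad \ell(w_i)>\tfrac12\varphi(w_i)\qquad\Rightarrow\qquad\ell(w_{i+1})>0 .
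\end{equation}

\emph{Case 1:} $a^i_tk_t(w_i)>\frac12\varphi(w_i)$ for some $t\in B_i$. Then $k_t(w_{i+1})>0$ by \eqref{e:reach}, and we take $G_{i+1}:=G_i$ and $a^{i+1}:=a^i$.

\emph{Case 2:} $a^i_tk_t(w_i)\le\frac12\varphi(w_i)$ for all $t\in B_i$. Define $\tilde a:=\theta a^i$ on $B_i$ and $\tilde a:=a^i$ on $G_i\smallsetminus B_i$. This is a weight because no edge leaves $B_i$. Since $\theta\le2$, we have $\varphi_{\tilde a}(w_i)\le\varphi(w_i)$.

Take $s$ from (c), and apply (H2) at $w_i$ with $m:=a^i_sk_s$. The resulting basic function $\ell$ satisfies $\ell(w_i)\ge\varphi(w_i)\ge\varphi_{\tilde a}(w_i)$. For $t\in B_i$, we have $\ell(x_t)\le\theta\varphi(x_t)=\tilde a_t$. For $t\in G_i\smallsetminus B_i$, we have $m(x_t)=0$ and hence $\ell(x_t)\le\varphi(x_t)=\tilde a_t$. Lemma~\ref{l:add} now extends $\tilde a$ to a weight $a^{i+1}$ on $G_{i+1}:=G_i\cup\{e\}$, where $x_e=w_i$ and $k_e=\ell/\ell(w_i)$. As $s\to e$, we have $e\in B_{i+1}$. Finally, $k_e(w_{i+1})>0$ by \eqref{e:reach}. So (a)--(c) hold for $i+1$.

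Set $H:=G_N$. Since $w_N=x$, property (c) shows that $p$ is reachable from $q$ in $H$.

\textbf{Step 2: $H$ is $c$-path bounded.} This needs an argument because $a^N$ may have zeros. By (a), \eqref{e:H1} and homogeneity,
\begin{equation}\label{e:dom}
(\forall r\in G)(\forall e\in H\smallsetminus G)\qquad k_r(x_e)\le L\max\{k_r(x_p),k_r(x_q)\}.
\end{equation}
Fix $s,t\in H$ and consider a path in $H$ from $s$ to $t$. If it stays in $G$, its gain is at most $V_G(s,t)$. Otherwise, let $e$ be its first point outside $G$. The part from $e$ to $t$ has gain at most $a^N_t/a^N_e$, by Lemma~\ref{l:weights}(i). The part from $s$ to $e$ is either trivial or, by \eqref{e:dom}, has gain at most $L\max\{V_G(s,p),V_G(s,q)\}$. There are only finitely many choices of $e$, so $V_H(s,t)<+\infty$.
\end{proof}

\begin{theorem}[maximal sets are reversible]\label{t:rev}
Assume \textup{(H1)} and \textup{(H2)}, and let $M$ be a maximal $c$-path bounded set. Then $M$ is reversible and $c$-potentiable, and $M=\Gamma(\varphi)$ for each of its potentials $\varphi$.
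\end{theorem}
\begin{proof}
In Proposition~\ref{p:edge}, maximality forces $H=M$. Hence $M$ is reversible, and Lemma~\ref{l:rev} provides a potential. For any potential $\varphi$, the set $\Gamma(\varphi)$ is a $c$-path bounded extension of $M$, so it equals $M$.
\end{proof}

\begin{theorem}[existence of maximal extensions]\label{t:main}
Assume \textup{(H1)--(H3)}, and let $G$ be $c$-path bounded.
\begin{enumerate}[(i),nosep]
\item $G$ has a reversible $c$-path bounded extension $H$ such that $H\smallsetminus G$ is countable. If $G$ is weakly connected, then $H$ can be taken strongly connected.
\item $G$ has a maximal $c$-path bounded extension.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Write $D=\bigcup_{n\in\NN}R_n$ with rectangles $R_n$. Any two points of the same $R_n$ are joined by edges in both directions. Let $(m_j,n_j)_{j\in\NN}$ list every element of $\NN^2$ infinitely often, and set $G_0:=G$. If $G_j$ contains an edge from a point of $R_{m_j}$ to a point of $R_{n_j}$, apply Proposition~\ref{p:edge} to one such edge and call the result $G_{j+1}$. Otherwise set $G_{j+1}:=G_j$.

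Let $H:=\bigcup_jG_j$. Each cycle in $H$ lies in some $G_j$, so $H$ is $c$-cyclically monotone. Let $p\to q$ be an edge in $H$. Choose $j$ such that $p\in G_j\cap R_{m_j}$ and $q\in G_j\cap R_{n_j}$. By construction, $G_{j+1}$ contains a path from some $q'\in R_{n_j}$ to some $p'\in R_{m_j}$. Then $q\to q'\to\cdots\to p'\to p$ is a path in $H$. Thus $H$ is reversible, and it is $c$-path bounded by Lemma~\ref{l:rev}.

Every point of $H$ is reachable from a point of $G$. So if $G$ is weakly connected, then so is $H$. Being reversible, $H$ is then strongly connected.

(ii): Let $\mathcal F$ be the family of reversible $c$-cyclically monotone subsets of $D$ that contain $G$. It is nonempty by (i). It is closed under unions of chains, because an edge or a cycle in such a union lies in one member. Zorn's lemma gives a maximal element $M$ of $\mathcal F$, and $M$ is $c$-path bounded by Lemma~\ref{l:rev}. By (i), any $c$-path bounded extension of $M$ is contained in a member of $\mathcal F$, and therefore equals $M$.
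\end{proof}

In this class of costs, the difference between $c$-cyclic monotonicity and $c$-path boundedness is thus entirely a matter of one-way edges.

\begin{corollary}\label{c:equiv}
Assume \textup{(H1)} and \textup{(H2)}, and let $G\subseteq D$.
\begin{enumerate}[(i),nosep]
\item If $G$ is maximally $c$-cyclically monotone, then $G$ is $c$-potentiable $\Leftrightarrow$ $G$ is $c$-path bounded $\Leftrightarrow$ $G$ is reversible.
\item If \textup{(H3)} holds, then $G$ is $c$-potentiable $\Leftrightarrow$ $G$ is $c$-path bounded $\Leftrightarrow$ $G$ lies in a reversible $c$-cyclically monotone set.
\end{enumerate}
\end{corollary}
\begin{proof}
A maximally $c$-cyclically monotone set that is $c$-path bounded is a maximal $c$-path bounded set. Now combine Fact~\ref{f:basic} and Lemma~\ref{l:rev} with Theorem~\ref{t:rev} for (i), and with Theorem~\ref{t:main} for (ii).
\end{proof}

\begin{remark}\label{r:gauge}
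Adding a real-valued function $g(x)+h(y)$ to $c$ changes neither the edges nor the $c$-path bounded sets. The conclusions of Theorem~\ref{t:main} are therefore unaffected by such a change.
\end{remark}

The following notation helps in checking (H2). Given $\varphi$ and $w$ as in (H2), set
\begin{equation}\label{e:norm}
\ell^y:=\varphi(w)\,k(\cdot,y)/k(w,y)\qquad\text{whenever }k(w,y)>0 .
\end{equation}
Since $\varphi\in\CC$, there are points $y_j$ and numbers $\theta_j\to1$ such that $\ell^{y_j}\le\theta_j\varphi$.

\begin{example}[Coulomb cost]
Let $X=Y=\RR^n$ with $n\ge2$, and let $c(x,y)=1/\|x-y\|$. Then (H1)--(H3) hold.
\end{example}
\begin{proof}
Here $k(x,y)=g(\|x-y\|)$, where $g(t)=e^{-1/t}$ and $g(0)=0$. The function $g$ is uniformly continuous and increases to $1$. The domain is open, so (H3) holds.

(H1): We have $x=v\neq u$. If $\ell=\alpha k(\cdot,y')$ is at most $1$ at $x$ and $u$, then $\alpha\le L:=1/g(\|x-u\|/2)$. These functions $\ell$ are therefore bounded by $L$ and uniformly equicontinuous. Join $u$ to $x$ by a curve that avoids $y$, and let $\kappa>0$ be the minimum of $k(\cdot,y)$ on it. Choose $u=w_0,\dots,w_N=x$ on the curve so that $|\ell(w_i)-\ell(w_{i+1})|\le\delta\kappa$ for all these $\ell$.

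(H2): We have $\{m=0\}=\{v\}$ for some $v\ne w$. Take $(y_j)$ as after \eqref{e:norm}. If it has a cluster point $y\ne w$, then $\ell^y\le\varphi$ and we are done. Otherwise a subsequence tends to $w$ or to infinity. In both cases, passing to the limit gives $\varphi\ge\varphi(w)$ everywhere. For $y=v+t(v-w)$ with $t$ large, we then have $\ell^y\le\theta\varphi(w)\le\theta\varphi$ and $\ell^y(v)\le\varphi(w)\le\varphi(v)$.
\end{proof}

\section{Maximal sets for the polar cost and other logarithmic costs}\label{s:log}

\begin{definition}[logarithmic cost]
The cost $c$ is \emph{logarithmic} if $X$ and $Y$ are convex subsets of real vector spaces and $k=b_+:=\max\{b,0\}$, where $b\colon X\times Y\to\RR$ is affine in each variable.
\end{definition}

The choice $b=\scal xy-1$ gives the polar cost. The choice $b=\scal xy$ gives the homogeneous form of the cost used by Oliker \cite{O} and Bertrand \cite{Be} to prescribe Gauss curvature.

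\subsection{Existence}

\begin{proposition}\label{p:log}
Every logarithmic cost satisfies \textup{(H1)} and \textup{(H2)}.
\end{proposition}
\begin{proof}
(H1): Let $w(t):=(1-t)u+tx$ and $\kappa:=\min\{k(x,y),k(u,y)\}>0$. Then $k(w(t),y)\ge\kappa$ on $[0,1]$. Choose $t_0\in\left]0,1\right[$ with $w(t_0)\in X_v$. Take $t_0<\dots<t_N=1$ with steps at most $\delta\kappa t_0$, and set $w_i:=w(t_i)$.

Let $\ell$ be basic with $\ell(x),\ell(u)\le1$. Then $\ell(w(t))=g(t)_+$ for an affine function $g\le1$ on $[0,1]$, so we may take $L=1$. If $g(t_i)>\delta\kappa$, the slope of $g$ is $(g(t_i)-g(0))/t_i\ge-1/t_0$. Hence $g(t_{i+1})>0$.

(H2): Write $m=\mu_+$ with $\mu=\beta b(\cdot,v)$ and $\beta>0$. Since $0<\varphi(w)<+\infty$, there is $\nu=\alpha b(\cdot,y)\le\varphi$ with $\alpha>0$ and $\nu(w)\ge\varphi(w)-(\theta-1)\mu(w)$. The function $\nu+(\theta-1)\mu$ is a positive multiple of $b(\cdot,y')$ for some $y'\in[y,v]$. Its positive part $\ell$ is therefore basic, and it satisfies $\ell(w)\ge\varphi(w)$ and $\ell\le\varphi+(\theta-1)m$.
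\end{proof}

\begin{theorem}[polar cost]\label{t:sep}
Let $c$ be the polar cost on a nonzero real Hilbert space $\HH$. Every $c$-path bounded set has a maximal $c$-path bounded extension if and only if $\HH$ is separable.
\end{theorem}
\begin{proof}
``$\Leftarrow$'': The domain is open, so (H3) holds. Apply Proposition~\ref{p:log} and Theorem~\ref{t:main}.

``$\Rightarrow$'': Suppose that $\HH$ is not separable. By Theorem~\ref{t:rev}, it suffices to find a $c$-path bounded set with no positive weight. We adapt the idea of \cite[Example~2.11]{BBG}, which goes back to Artstein-Avidan, Sadovsky and Wyczesany.

For each countable ordinal $\beta$, choose distinct positive integers $n_{\alpha\beta}$, $\alpha<\beta$. Choose orthonormal vectors $o$, $f_\alpha$, $g_\alpha$ (for $\alpha<\omega_1$) and $h_{\alpha\beta}$ (for $\alpha<\beta<\omega_1$). Let $G$ consist of the points
\[
s_\alpha:=(o+f_\alpha,\,o+f_\alpha),\qquad t_\beta:=(o+g_\beta,\,o+g_\beta),\qquad r_{\alpha\beta}:=(o+f_\alpha+h_{\alpha\beta},\,o+n_{\alpha\beta}g_\beta+h_{\alpha\beta}).
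\]
Then $k=1$ on $G$. Apart from loops, the only edges are $s_\alpha\to r_{\alpha\beta}$ and $r_{\alpha\beta}\to t_\beta$, with gains $1$ and $n_{\alpha\beta}$. Hence $G$ is $c$-path bounded.

Suppose that $a$ is a positive weight. As $\omega_1$ is uncountable, there are $\varepsilon>0$ and distinct $\alpha_1,\alpha_2,\dots$ with $a_{s_{\alpha_j}}\ge\varepsilon$ for all $j$. Take $\beta<\omega_1$ above all $\alpha_j$. Then $a_{t_\beta}\ge\varepsilon n_{\alpha_j\beta}\to+\infty$, a contradiction.
\end{proof}

\begin{example}[neither (H1) nor (H2) can be dropped from Theorem~\ref{t:main}(i)]
Restrict the polar cost to $X=\left]0,+\infty\right[$ and $Y=\left]0,\frac12\right[\cup\left]2,+\infty\right[$, and let
\[
G:=\big(\{1\}\times\left]2,+\infty\right[\big)\cup\big(\{4\}\times\left]\tfrac14,\tfrac12\right[\big).
\]
There are edges from the first part to the second. The values $1$ and $7$ on the two parts form a weight, so $G$ is $c$-path bounded. Since
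\[
(x'y-1)(xy'-1)-(xy-1)(x'y'-1)=(x'-x)(y'-y),
\]
a $c$-cyclically monotone set contains no two points $(x,y),(x',y')$ with $x<x'$ and $y<y'$. So each point of a $c$-path bounded extension of $G$ satisfies either $x\le1$ and $y>2$, or $x\ge4$ and $y<\frac12$. No edge leads from the second kind to the first, so no such extension is reversible.

Here (H3) holds, and so does (H1), because its proof in Proposition~\ref{p:log} used only the convexity of $X$. Exchanging the variables reverses all edges and preserves $c$-path boundedness. This gives an example satisfying (H2) and (H3), because the proof of (H2) used only the convexity of $Y$.
\end{example}

\subsection{Uniqueness and the characterization of maximal sets}

For a logarithmic cost, every $\varphi\in\CC$ is convex, and it is lower semicontinuous along segments. It is therefore continuous on any segment at whose endpoints it is finite.

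\begin{lemma}\label{l:local}
Let $c$ be logarithmic, and let $\varphi,\chi\in\CC$ satisfy $\chi=\lambda\varphi$ on $X_v$ for some $v\in Y$ and $\lambda>0$. If $(w,y)\in\Gamma(\chi)$ and $w\in X_v$, then $(w,y)\in\Gamma(\varphi)$.
\end{lemma}
\begin{proof}
Some $\mu=\alpha b(\cdot,y)$ with $\alpha>0$ satisfies $\mu\le\chi$ and $\mu(w)=\chi(w)$. The convex function $\lambda\varphi-\mu$ is nonnegative on $X_v$ and vanishes at $w$. Every segment in $X$ that starts at $w$ has an initial piece in $X_v$. Hence $\lambda\varphi-\mu\ge0$ on $X$.
\end{proof}

\begin{theorem}\label{t:unique}
Let $c$ be logarithmic, and let $M\subseteq D$. For each strongly connected component $K$ of $M$, set $U_K:=\bigcup_{p\in K}X_{y_p}$. Consider the following statements:
\begin{enumerate}[(i),nosep]
\item $M$ is a maximal $c$-path bounded set.
\item $M=\Gamma(\varphi)$ for some $\varphi\in\CC$, and for every potential $\chi$ of $M$ there are constants $\lambda_K>0$ such that $\chi=\lambda_K\varphi$ on each $U_K$ and $\chi=0$ outside $\bigcup_KU_K$.
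\end{enumerate}
Then \textup{(i)}$\Rightarrow$\textup{(ii)}, and the converse holds under \textup{(H3)}. Moreover, if \textup{(i)} holds, then every family of positive constants $(\lambda_K)$ occurs, and every $c$-potential $\psi$ of $M$ satisfies
\begin{equation}\label{e:F}
F_M(p,q)=\psi(x_p)-\psi(x_q)\qquad\text{whenever $p$ and $q$ lie in the same component.}
\end{equation}
\end{theorem}
\begin{proof}
``(i)$\Rightarrow$(ii)'': By Theorem~\ref{t:rev}, $M$ is reversible and $M=\Gamma(\varphi)$ for some $\varphi\in\CC$.

\textbf{Step 1: Every potential $\chi$ of $M$ equals $\varphi_a$, where $a_p=\chi(x_p)$.} We know that $\varphi_a\le\chi$. Suppose that $\varphi_a(w)<\chi(w)$. Then $w$ is not the first coordinate of a point of $M$. Choose a basic $\ell\le\chi$ with $\ell(w)>\varphi_a(w)$. Lemma~\ref{l:add} gives a positive weight on a set strictly larger than $M$, which contradicts maximality. In particular, $\chi$ vanishes outside $\bigcup_KU_K$.

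\textbf{Step 2: The map $a\mapsto\varphi_a$ preserves minima.} Let $a$ and $a'$ be positive weights on $M$. So are $a+a'$, the maximum $a\vee a'$ and the minimum $a\wedge a'$. The identity $\mu_++\nu_+=\max\{\mu_+,\nu_+,(\mu+\nu)_+\}$ and the convexity of $Y$ show that $\CC$ is closed under addition. Thus $\varphi_a+\varphi_{a'}$ is a potential of $M$, and it equals $\varphi_{a+a'}$ by Step~1. Applying this also to $a\wedge a'$ and $a\vee a'$, we get
\[
\varphi_{a\wedge a'}+\varphi_{a\vee a'}=\varphi_{a+a'}=\varphi_a+\varphi_{a'} .
\]
By definition, $\varphi_{a\vee a'}=\max\{\varphi_a,\varphi_{a'}\}$. Hence
\begin{equation}\label{e:min}
\varphi_{a\wedge a'}=\min\{\varphi_a,\varphi_{a'}\}\qquad\text{wherever $\varphi_a$ and $\varphi_{a'}$ are finite.}
\end{equation}

\textbf{Step 3: If $p\in M$, $w\in X_{y_p}$ and $\lambda:=a'_p/a_p$, then $\varphi_{a'}(w)=\lambda\varphi_a(w)$.} Suppose first that both values are finite. Let $f$ and $g$ be the restrictions of $\varphi_a$ and $\varphi_{a'}$ to the segment $[x_p,w]$, parametrized by $[0,1]$. They are convex and continuous, and they are positive because $k_p>0$ on the segment.

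Let $t\in\left]0,1\right[$ be a point at which both are differentiable, and set $\rho:=g(t)/f(t)$. By \eqref{e:min} for $\rho a$ and $a'$, the function $\min\{\rho f,g\}$ is convex. Any of its subgradients at $t$ is a subgradient of both $\rho f$ and $g$. Thus $g'(t)/g(t)=f'(t)/f(t)$. The function $\ln(g/f)$ is locally Lipschitz on $\left]0,1\right[$ and has zero derivative almost everywhere, so $g=\lambda f$.

Now assume only that $\varphi_a(w)<+\infty$. For $n\ge\lambda$, the case just treated gives $\varphi_{a'\wedge na}(w)=\lambda\varphi_a(w)$. Taking the supremum over $n$ yields the claim. The case $\varphi_{a'}(w)<+\infty$ is symmetric, and there is nothing to prove if both values are infinite.

If $p\to q$ in $M$, then Step~3 with $w=x_q$ shows that $p$ and $q$ give the same $\lambda$. This proves (ii).

Since $M$ is reversible, positive weights may be chosen independently on its components. So every family $(\lambda_K)$ occurs. Choosing the weight $V_M(p,\cdot)$ on the component of $p$ gives $V_M(p,q)=a_q/a_p$ there, which is \eqref{e:F}.

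``(ii)$\Rightarrow$(i)'': Let $H$ be a $c$-path bounded extension of $M$. By Corollary~\ref{c:equiv}(ii), $H$ has a potential $\chi$, which is also a potential of $M$. If $(w,y)\in H$, then $\chi(w)>0$, so $w\in X_{y_p}$ for some $p\in M$. Lemma~\ref{l:local} gives $(w,y)\in\Gamma(\varphi)=M$.
\end{proof}

Step~1 says that the smallest and the largest potential with given values on $M$ coincide. For real-valued costs, these extremal potentials were studied by Bartz and Reich \cite{BR}. The closure of $\CC$ under addition is a multiplicative analogue of the convexity of the set of potentials studied by Figalli, Kim and McCann \cite{FKM}.

\subsection{Maximality of $c$-subdifferentials in Hilbert space}

In this subsection,
\[
\boxed{\;X=Y=\HH\text{ is a separable Hilbert space and }k(x,y)=(\scal xy-\tau)_+,\text{ where }\tau\in\{0,1\}.\;}
\]
For $\tau=1$, the class $\CC$ consists of the lower semicontinuous convex functions $\varphi\ge0$ with $\varphi(0)=0$, and $\Gamma(\varphi)$ is the polar subdifferential of \cite{AR,ASW2}. For $\tau=0$, it consists of those among them that are positively homogeneous.

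A \emph{tangent} of $\varphi$ at $x$ is a continuous affine function $\mu\le\varphi$ with $\mu(x)=\varphi(x)$. We call $\varphi\in\CC$ \emph{regular} if every tangent at a point of $\{0<\varphi<+\infty\}$ has the form $\alpha(\scal\cdot y-\tau)$ with $\alpha>0$. For $\tau=0$, every $\varphi\in\CC$ is regular, because all its tangents vanish at $0$. For $\tau=1$, regularity says that these tangents are negative at $0$. This holds if
\[
\varphi(x/2)<\varphi(x)/2\qquad\text{whenever }0<\varphi(x)<+\infty .
\]
That linearity along rays obstructs polar subgradients was observed in \cite{AR}.

\begin{lemma}[integration on a half-space]\label{l:int}
Let $\varphi\in\CC$ be regular, let $p\in\Gamma(\varphi)$, and set $U:=X_{y_p}$. If $\chi$ is a potential of $\{q\in\Gamma(\varphi)\mid x_q\in U\}$, then $\chi=\lambda\varphi$ on $U$, where $\lambda:=\chi(x_p)/\varphi(x_p)$.
\end{lemma}
\begin{proof}
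Both functions are positive on the open half-space $U$. For $z\in U$, let $z_n$ be the minimizer of $\varphi+\frac n2\|\cdot-z\|^2$, and let $E_n$ be the minimal value. It is standard that $E_n\uparrow\varphi(z)$ and that $\mu_n:=\varphi(z_n)+n\scal{z-z_n}{\cdot-z_n}$ is a tangent at $z_n$ \cite[Chapter~12]{BC}. Since
\[
\mu_n(z)=E_n+\tfrac n2\|z-z_n\|^2\le\varphi(z),
\]
we have $\mu_n(z)\to\varphi(z)$. If $\varphi(z)<+\infty$, it also follows that $z_n\to z$ and $\varphi(z_n)\to\varphi(z)$. In all cases, $\varphi\ge0$ implies $\limsup\|z-z_n\|\le d(z,\dom\varphi)$.

Call $z\in U$ \emph{good} if $d(z,\dom\varphi)<d(z,\HH\smallsetminus U)$. If $z$ is good, then $z_n\in U$ for large $n$. By regularity, $\mu_n$ then defines a point of $\Gamma(\varphi)$ with first coordinate $z_n$. This point lies in $\Gamma(\chi)$, so
\begin{equation}\label{e:rho}
\rho_n\mu_n\le\chi,\qquad\text{where }\rho_n:=\chi(z_n)/\varphi(z_n).
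\end{equation}

Let $q\in\Gamma(\varphi)$ with $x_q\in U$. Let $f$ and $g$ be the restrictions of $\varphi$ and $\chi$ to $[x_p,x_q]$, parametrized by $[0,1]$. They are positive, convex and continuous. Suppose that both are differentiable at $t\in\left]0,1\right[$, and let $z$ be the corresponding point, which is good. Put $\rho:=\chi(z)/\varphi(z)$. Lower semicontinuity of $\chi$ gives $\liminf\rho_n\ge\rho$, and \eqref{e:rho} at $z$ gives $\limsup\rho_n\le\rho$.

Along the segment, $\mu_n$ and $\rho_n\mu_n$ are thus affine minorants of $f$ and $g$ whose values at $t$ tend to $f(t)$ and $g(t)$. Their slopes must tend to $f'(t)$ and $g'(t)$. Hence $g'(t)/g(t)=f'(t)/f(t)$, and as before $g=\lambda f$. In particular, $\chi(x_q)=\lambda\varphi(x_q)$.

It follows that $\rho_n=\lambda$ in \eqref{e:rho}. For every good $z$, we obtain $\chi(z)\ge\lambda\lim\mu_n(z)=\lambda\varphi(z)$. If $\varphi(z)<+\infty$, then also $\chi(z)\le\liminf\chi(z_n)=\lambda\varphi(z)$. So $\chi=\lambda\varphi$ at all good points, and these include $U\cap\overline{\dom\varphi}$.

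Finally, let $z\in U\smallsetminus\overline{\dom\varphi}$. Just after the segment $[x_p,z]$ leaves $\overline{\dom\varphi}$, it passes through good points, at which $\chi=+\infty$. By convexity, $\chi(z)=+\infty=\varphi(z)$.
\end{proof}

\begin{theorem}\label{t:subdiff}
Let $\varphi\in\CC$ be regular.
\begin{enumerate}[(i),nosep]
\item $\Gamma(\varphi)$ is reversible, and each of its strongly connected components is maximal among the weakly connected $c$-path bounded sets.
\item $\Gamma(\varphi)$ is a maximal $c$-path bounded set if and only if every point of $D$ is joined to a point of $\Gamma(\varphi)$ by an edge in one direction or the other.
\end{enumerate}
If $\tau=0$, then every maximal weakly connected $c$-path bounded set arises as in \textup{(i)}, and every maximal $c$-path bounded set arises as in \textup{(ii)}.
\end{theorem}
\begin{proof}
(i): Let $K$ be a maximal weakly connected subset of $\Gamma(\varphi)$, and let $H$ be any strongly connected $c$-path bounded extension of $K$. Let $\chi$ be a potential of $H$, and let $p\in K$. Every $q\in\Gamma(\varphi)$ with $x_q\in X_{y_p}$ lies in $K$. By Lemma~\ref{l:int}, $\chi$ is a positive multiple of $\varphi$ on $X_{y_p}$. If $p\to e$ with $e\in H$, then Lemma~\ref{l:local} gives $e\in\Gamma(\varphi)$, and hence $e\in K$. As $H$ is strongly connected, $H=K$.

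By Theorem~\ref{t:main}(i), every weakly connected $c$-path bounded extension of $K$, including $K$ itself, lies in such a set $H$. This proves (i).

(ii): A point with no edge to or from $\Gamma(\varphi)$ can be added without losing $c$-path boundedness. Conversely, let $e$ belong to a $c$-path bounded extension of $\Gamma(\varphi)$ and be joined to a component $K$. Then $K\cup\{e\}$ is weakly connected, so $e\in K$ by (i).

For the last assertion, recall that every $c$-path bounded set has a potential by Corollary~\ref{c:equiv}(ii), and that this potential is regular when $\tau=0$.
\end{proof}

The last two examples of this section concern the polar cost on $\RR^2$. The first shows that regularity is needed in Theorem~\ref{t:subdiff}.

\begin{example}[a polar subdifferential that is not reversible]\label{ex:oneway}
Let $S:=\{x\in\RR^2\mid 2x_1+x_2\ge0,\ x_1+2x_2\ge0\}$. Define $\varphi:=+\infty$ outside $S$, and
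\[
\varphi(x):=|x_1|+x_2+\min\{x_1,0\}^2+\min\{x_2,0\}^2\qquad(x\in S).
\]
On the closed first quadrant $\varphi$ is linear, so all tangents there vanish at $0$. Hence $\Gamma(\varphi)$ splits into a part $G_1$ over $\{x_2<0<x_1\}$ and a part $G_2$ over $\{x_1<0<x_2\}$.

The tangent $z\mapsto z_1+\frac12z_2-\frac1{16}$ at $(1,-\frac14)$ is positive at $(-1,4)$, which gives an edge from $G_1$ to $G_2$. A tangent at a point with $x_1<0<x_2$ has the form
\[
z\mapsto(2x_1-1)z_1+z_2-x_1^2-\sigma(2z_1+z_2),\qquad\sigma\ge0 .
\]
It is negative at every $z\in S$ with $z_2<0<z_1$, so no edge leads back. Thus $\Gamma(\varphi)$ is not reversible, and by Theorem~\ref{t:rev} it is not maximal.
\end{example}

The extension in Fact~\ref{f:BBG} is a curve. In higher dimensions, one cannot ask for a topologically connected extension.

\begin{example}[a maximal set that is strongly but not topologically connected]
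Let $\varphi(x):=\|x\|+x_2^2$ and $M:=\Gamma(\varphi)$. The tangent at $x\ne0$ takes the value $-x_2^2$ at the origin. So $M$ projects onto the disconnected set $\{x_2\ne0\}$.

Any potential $\chi$ of $M$ is finite on this set. By convexity, it is finite and locally Lipschitz on $\RR^2$. It satisfies $\nabla\ln\chi=\nabla\ln\varphi$ almost everywhere. Thus $\chi/\varphi$ is constant on each open half-plane, and the two constants agree by continuity at $(1,0)$. By Theorem~\ref{t:unique}, $M$ is maximal and has only one strongly connected component.
\end{example}

\section{Monotone costs in $\RR^2$}\label{s:mono}

A cost on $\RR\times\RR$ is \emph{$\oplus$-monotone} \cite[Definition~5.9]{BBG} if
\begin{equation}\label{e:TP}
k(x,y')\,k(x',y)\le k(x,y)\,k(x',y')\qquad\text{whenever }x<x'\text{ and }y<y',
\end{equation}
with strict inequality when the left side is positive. It is \emph{$\ominus$-monotone} if $(x,y)\mapsto c(x,-y)$ is $\oplus$-monotone. We shall not need strictness.

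\begin{proposition}\label{p:mono}
Let $X=Y=\RR$. Suppose that $k$ is continuous and satisfies \eqref{e:TP}, and that $D$ is convex. Then \textup{(H1)--(H3)} hold.
\end{proposition}
\begin{proof}
The domain is open, so (H3) holds. Note that the hypotheses are invariant under $(x,y)\mapsto(-x,-y)$.

(H1): By this symmetry, we may assume that $x<u$. Since $k(x,v)=0<k(x,y)k(u,v)$, \eqref{e:TP} forces $y<v$. Let $\kappa>0$ be the minimum of $k$ on $([x,u]\times\{y\})\cup(\{u\}\times[y,v])$. The interval $X_v$ contains $u$ but not $x$. Close to its left endpoint, we find $w_0\in X_v\cap[x,u]$ such that $k(\cdot,v)\le\delta\kappa^2$ on $[x,w_0]$. Choose $w_0>\dots>w_N=x$ so that
\[
|k(w_i,y')-k(w_{i+1},y')|\le\delta\kappa^2\qquad\text{for all }y'\in[y,v]\text{ and }i<N .
\]
Let $\ell=\alpha k(\cdot,y')$ be at most $1$ at $x$ and $u$. By \eqref{e:TP}, the ratio $\ell/k(\cdot,y)$ is monotone on $[x,u]$. It is therefore at most $1/\kappa$ there, which provides $L$.

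Suppose that $\ell(w_i)>\delta\kappa$. If $y'<y$, the ratio is nonincreasing, so $\ell(w_{i+1})>0$. If $y'\in[y,v]$, then $\alpha\le1/\kappa$, and again $\ell(w_{i+1})>0$. The case $y'>v$ cannot occur, because \eqref{e:TP} would give $\ell(w_i)\le\ell(u)k(w_i,v)/k(u,v)\le\delta\kappa$.

(H2): Let $m$ be a multiple of $k(\cdot,v)$, and take $\ell^y$, $y_j$ and $\theta_j$ as in and after \eqref{e:norm}. By \eqref{e:TP}, $\ell^y(z)$ is nondecreasing in $y$ when $z\ge w$, and nonincreasing in $y$ when $z\le w$. Passing to a subsequence and using the symmetry, we may assume that $(y_j)$ is nondecreasing.

If $y_j\le v$ for all $j$, then the limit $y$ satisfies $k(w,y)>0$ by convexity of $D$, and $\ell^y\le\varphi$. Otherwise, choose $j$ with $y_j>v$ and $\theta_j\le\theta$, and set $\ell:=\ell^{y_j}\le\theta\varphi$. For $z\ge w$, we have $\ell(z)\le\ell^{y_i}(z)\le\theta_i\varphi(z)$ for all $i\ge j$, so $\ell(z)\le\varphi(z)$. For $z<w$ with $m(z)=0$, we have $\ell(z)\le\ell^v(z)=0$.
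\end{proof}

Theorem~\ref{t:main} thus recovers Fact~\ref{f:BBG} for continuous costs and adds the existence of maximal extensions. By Proposition~\ref{p:log} and Remark~\ref{r:gauge}, it also covers the discontinuous cost of \cite[Example~5.1]{BBG}, which differs from the polar cost by a function of $y$. We make no claim about general discontinuous monotone costs. The uniqueness in Theorem~\ref{t:unique} does not carry over to monotone costs.

\begin{example}[a maximal set with many potentials]
The cost $c(x,y)=|x-y|+|x-y|^2$ is $\oplus$-monotone. The diagonal $M$ of $\RR^2$ is strongly connected, and every $1$-Lipschitz function is a $c$-potential of $M$. Conversely, a $c$-potential $\psi$ of $M$ satisfies $|\psi(x)-\psi(z)|\le c(x,z)$, and subdividing $[x,z]$ shows that $\psi$ is $1$-Lipschitz. If $(x,y)\in\gra\partial_c\psi$, then $c(x,y)\le\psi(x)-\psi(y)\le|x-y|$, so $x=y$. Every $c$-path bounded extension of $M$ is $c$-potentiable by Fact~\ref{f:basic}. Hence $M$ is maximal.
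\end{example}

\section{Future work}

Two questions remain open to us.

The first concerns the Hellinger--Kantorovich cost $-\ln\cos^2\big(\min\{\|x-y\|,\frac\pi2\}\big)$. On $\RR$ it is covered by Proposition~\ref{p:mono}. We do not know whether maximal extensions always exist for it on $\RR^n$ with $n\ge2$.

The second concerns (H3). Without it, Theorem~\ref{t:rev} still shows that a set with a maximal extension is $c$-potentiable. We do not know whether the converse holds for the polar cost on a nonseparable Hilbert space.

\end{document}
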